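# Computational Limits of Estimating Heterogeneous Treatment Effects: A Cube-Root Law for Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating heterogeneous treatment effects from data with many features requires finding the few features that matter. Under strict overlap, selection bias does not change the minimax rate of this task. We ask whether it changes the amount of *computation*. Suppose that there are $d$ independent features, and that each response surface is a monotone function of $k$ of them. In a randomized trial, or with a known propensity score, the cost is linear in $d$. We show that when the propensity score $p$ is unknown and satisfies $|2p-1|\le\varepsilon$, the statistical query cost is
$$d^{\,\Theta((\varepsilon^2k)^{1/3})}.$$
This holds for all $\varepsilon$ between a constant multiple of $k^{-1/2}\log^{3/2}k$ and $1/2$, although $O(\log d)$ samples always suffice. The lower bound comes from a nearly randomized study in which every small group of features is exactly independent of treatment and outcome. The upper bound comes from a new inequality for monotone functions, which shows that no study can conceal the relevant features to a substantially higher order.

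## 1. Introduction

Observational studies record many features, of which only a few may affect a subject's response to treatment. An estimator of individualized effects must find those features, and it must do so from treated and control samples that are both biased.

Alaa & van der Schaar (2018) studied the statistical limits of this problem. Their minimax rate has an estimation term and a variable selection term, and neither involves the propensity score. They conclude that selection bias matters mainly in small samples. Their achievability theorem, however, takes the relevant features as given. In this paper, we ask what selection bias does to the *search* for those features.

### 1.1. Background and Summary of Contributions

A subject has features $X\in[0,1]^d$, a treatment indicator $W\in\{0,1\}$, and potential outcomes $Y^{(0)},Y^{(1)}$. We observe independent copies of $(X,W,Y)$, where $Y=Y^{(W)}$. The propensity score is $p(x)=\mathbb P(W=1\mid X=x)$. The conditional average treatment effect (CATE) $T$, and the precision in estimating heterogeneous effects (PEHE) of an estimator $\hat T$, are
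$$\boxed{T(x)=\mathbb E[Y^{(1)}-Y^{(0)}\mid X=x],\qquad \psi(\hat T)=\mathbb E\|\hat T-T\|^2_{L^2(\mathbb P)}.}$$

For unrestricted sparse surfaces, variable selection is hard even in a randomized trial, because a surface can be a parity. To isolate the effect of selection bias, we consider *monotone* surfaces, on which each feature acts in a consistent direction. In a trial, each relevant feature of such a surface is correlated with the outcome.

In **Section 3**, we show that **arbitrarily weak selection bias can make the exponent of $d$ arbitrarily large**. A bias of size $\varepsilon$ can erase every association between the outcome and any $c(\varepsilon^2k)^{1/3}$ features, while keeping the two arms exactly balanced on those features.

In **Section 4**, we show that **this order is optimal**. Forward selection in blocks of $O((\varepsilon^2k)^{1/3})$ features succeeds for all monotone surfaces and all admissible propensity scores, without estimating the propensity score.

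### 1.2. Related Work

Minimax theory for the CATE has been refined by Gao & Han (2020), Kennedy et al. (2024), and Liu & Neykov (2026). Their lower bounds place no restriction on computation. Robins & Ritov (1997) showed that knowing the propensity score can be statistically essential when the outcome model is unrestricted. In our model, its value is computational.

The closest work is that of Dachman-Soled et al. (2015), who studied monotone functions of $k$ out of $d$ bits. They proved a statistical query lower bound of $d^{\Omega(\alpha\sqrt k/\log k)}$ when a fraction $\alpha$ of the labels can be corrupted. Selection bias is much more constrained: it changes no outcome, and it changes the sampling frequency at each point by a factor of at most $1\pm\varepsilon$. Theorem 2 shows that their exponent does not carry over. We borrow their use of duality and hypercontractivity to obtain exact orthogonality. The random monotone formula that we reweight is due to Talagrand (1996).

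Joshi et al. (2024) expressed the query complexity of a given sparse model through a combinatorial "leap" exponent. Our main task is to determine how large selection bias can make such an exponent. Blockwise selection with transformed outcomes follows their approach, and our query lower bound uses the standard argument of Blum et al. (1994).

Hardness is also known under unrestricted covariate shift (Kalai & Kanade, 2021; Klivans et al., 2024), and for Gaussian data that are missing not at random (Verchand et al., 2026). Here, selection depends only on observed features, and the density ratio is uniformly close to one.

## 2. Selecting Variables for CATE: Problem Setup

### 2.1. Potential Outcomes & Propensity Score

The features are independent, with known marginal distributions. The outcomes are
$$Y^{(w)}=f_w(X)+\xi_w,\qquad w\in\{0,1\},$$
where $\xi_w\sim\mathcal N(0,\sigma_w^2)$ is independent of $(X,W)$ and $\sigma_w$ is known. Thus there is no hidden confounding, and $T=f_1-f_0$.

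For $0\le\varepsilon<1$, the class $\mathcal M(k,\varepsilon)$ is defined by two conditions:

- Each $f_w:[0,1]^d\to[0,1]$ depends on an unknown set $S_w$ of at most $k$ features. It is nondecreasing or nonincreasing in each of them, with unknown directions.
- The propensity score satisfies $|2p(x)-1|\le\varepsilon$. It may depend on all $d$ features.

We write $\Gamma=(1+\varepsilon)/(1-\varepsilon)$. The case $\varepsilon=0$ is a randomized trial.

### 2.2. Statistical Query Estimators

We measure computation in the statistical query model (Kearns, 1998). An estimator, possibly randomized, adaptively chooses at most $q$ functions $h(x,w,y)\in[-1,1]$. For each, it receives a number within $\tau$ of $\mathbb E\,h(X,W,Y)$. Any such number is a *valid answer*. The estimator's *cost* is $q/\tau^2$, since a sample average needs about $\tau^{-2}$ records to reach accuracy $\tau$.

The **computational exponent** $e(k,\varepsilon)$ is the infimum of the numbers $e$ with the following property. For every $\delta>0$, an estimator of cost $O(d^e)$ achieves $\psi(\hat T)\le\delta$ throughout $\mathcal M(k,\varepsilon)$, for all valid answers. The implied constant may not depend on $d$ or on the marginals.

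### 2.3. Towards Tractable CATE Estimation

Exhaustive search has exponent $k$. Without selection bias, the relevant variables of a monotone function can be found one at a time (Mossel et al., 2004), which gives exponent $1$. This leaves two questions:

- **[Q1]:** How much of this advantage can selection bias destroy?
- **[Q2]:** How should an algorithm search when the propensity score is unknown?

## 3. Computational Limits of CATE Estimation

### 3.1. Concealing a Monotone Surface

We first construct a small reweighting that hides a monotone function from all low-degree polynomials. Expectations on $\{0,1\}^k$ are uniform.

**Lemma 1.** *There are absolute constants $c,C>0$ such that the following holds. Suppose that*
$$0<\varepsilon<1,\qquad \varepsilon^2k\ge C\log^3(2/\varepsilon),\qquad r_-=\lfloor c(\varepsilon^2k)^{1/3}\rfloor. \tag{1}$$
*Then there are a nondecreasing $g:\{0,1\}^k\to\{0,1\}$ and a weight $\omega:\{0,1\}^k\to[1-\varepsilon,1+\varepsilon]$ such that*
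$$\mathbb E[\omega\,\mathbf 1\{g=b\}\,Q]=\tfrac12\,\mathbb E Q \tag{2}$$
*for $b\in\{0,1\}$ and every polynomial $Q$ of degree at most $r_-$. Moreover, $\frac12+\frac{\varepsilon}{32}\le\mathbb Eg\le\frac34$.*

Using $g$ as the treated surface and $\omega/2$ as the propensity score gives our lower bound.

**Theorem 1.** *Assume (1) and $d\ge100k$. Let each feature put mass $1/2$ on $[0,1/3]$ and mass $1/2$ on $[2/3,1]$. Consider any estimator with*
$$q/\tau^2\le\tfrac1{12}(d/k)^{r_-+1}.$$

*(a) If it estimates the CATE, there are an instance in $\mathcal M(k,\varepsilon)$ and valid answers for which $\psi(\hat T)\ge1/20$.*

*(b) If it estimates the average effect $\mathbb E\,T(X)$, there are an instance and valid answers for which its error is at least $\varepsilon/32$ with probability at least $1/4$.*

*In these instances, $f_0=0$, and $f_1$ and $p$ are infinitely differentiable, with derivative bounds independent of $d$.* □

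### 3.2. What Theorem 1 Says about [Q1]

▷ **Remark 1 (Balance).** In the instances of Theorem 1, the pair $(W,Y)$ is exactly independent of any $r_-$ features. Balance diagnostics on that many features therefore behave as they would in a randomized trial.

Alaa & van der Schaar (2018) measure selection bias by the order-2 Rényi divergence of each arm from the population. Here it is at most $\log(1+\varepsilon^2)$. With $\varepsilon=k^{-1/4}$, this divergence tends to zero while the computational exponent grows like $k^{1/6}$.

▷ **Remark 2 (Observed confounding).** The unadjusted difference in means has bias $O(\varepsilon)$ for $\varepsilon\le1/2$. By part (b), an inexpensive estimator cannot improve on this order, even though all confounders are recorded.

▷ **Remark 3 (Intuition for the cube root).** A random monotone formula of width $\ell$ looks like noise to polynomials of degree $r\ll\ell$, except for a drift. Its conditional mean rises by about $\ell/\sqrt k$ per standard deviation of the sum of its inputs. A polynomial of degree $r$ can concentrate about $\sqrt r$ standard deviations from the center. The propensity score must therefore cancel a drift of size $\ell\sqrt{r/k}$. With $\ell$ proportional to $r$, this requires $r^{3/2}\lesssim\varepsilon\sqrt k$.

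## 4. CATE Estimation using Blockwise Forward Selection

### 4.1. What Selection Bias Cannot Conceal

Under the uniform distribution on $[0,1]^k$, a function has *degree at most $j$* if it is a sum of functions of at most $j$ coordinates each. Let $P_{\le j}$ be the orthogonal projection onto these functions. Define
$$r_+=\Big\lfloor3\Gamma^2\big\lceil(\varepsilon^2k)^{1/3}\big\rceil\Big\rfloor\quad\text{for }\varepsilon>0,\qquad r_+=1\quad\text{for }\varepsilon=0.$$

**Lemma 2.** *Let $g:[0,1]^k\to\{0,1\}$ be monotone in each coordinate, let $|\omega-1|\le\varepsilon<1$, and put $t=\mathbb E[\omega g]/\mathbb E\omega$. Then*
$$\big\|P_{\le r_+}\big(\omega(g-t)\big)\big\|_2\ge c_{k,\varepsilon}\,t(1-t),$$
*where $c_{k,\varepsilon}>0$ depends only on $k$ and $\varepsilon$.*

Thus, after any admissible reweighting, a nontrivial monotone event remains associated with some block of at most $r_+$ features.

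### 4.2. The Algorithm

We transform the features to uniform variables and divide each into $M$ equal bins. Let $B_J$ be the bin labels of the features in $J$. Each arm $w$ is fitted separately.

Lemma 2 applies to the events $\{f_w>u\}$, which the noise prevents us from observing. We reach them through a bounded transform of the outcome. Let $\lambda_l=\pi(l-\frac12)$, and let $\phi_l(u)=\sqrt2\cos(\lambda_lu)$, an orthonormal basis of $L^2[0,1]$. Define
$$H(y)=\sum_{l=1}^M e^{\sigma_w^2\lambda_l^2/2}\,\frac{\sqrt2\sin(\lambda_ly)}{\lambda_l}\,\phi_l,$$
and score a set of features by
$$\mathcal S(J)=2\sum_b\frac{\big\|\mathbb E[\mathbf 1\{W=w,B_J=b\}H(Y)]\big\|^2}{\mathbb P(W=w,B_J=b)}. \tag{3}$$

Given a threshold $\gamma$, the algorithm proceeds as follows.

1. Start with $J=\emptyset$.
2. While some block of at most $r_+$ features raises the estimated score by more than $\gamma/2$, add that block to $J$.
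3. On each cell of $B_J$, let $\hat f_w$ be the estimated mean of $\langle H(Y),1\rangle$ in arm $w$, clipped to $[0,1]$.

The output is $\hat T=\hat f_1-\hat f_0$.

**Theorem 2.** *For every $\delta>0$, there are $M$, $\gamma$ and $K$, depending only on $(k,\varepsilon,\delta,\sigma_0,\sigma_1)$, such that the algorithm achieves $\psi(\hat T)\le\delta$ throughout $\mathcal M(k,\varepsilon)$ using either*

- *at most $Kd^{r_+}$ queries of tolerance $1/K$, or*
- *$n\ge K\log(2d)$ samples and at most $Knd^{r_+}$ operations.*

*If $p$ is known, a weighted version achieves the same bounds with $1$ in place of $r_+$.* □

Together, the two theorems answer **[Q1]** and **[Q2]**.

**Corollary (Cube-root law).** *If $0<\varepsilon\le1/2$ and $\varepsilon^2k\ge C\log^3(2/\varepsilon)$, then*
$$\boxed{c\,(\varepsilon^2k)^{1/3}\ \le\ e(k,\varepsilon)\ \le\ 54\,(\varepsilon^2k)^{1/3}.}$$
*For each fixed $\varepsilon\in(0,1)$, we have $e(k,\varepsilon)\asymp k^{1/3}$ as $k\to\infty$.*

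## 5. Conclusions

Selection bias leaves the sample size needed for variable selection logarithmic in $d$. Its computational effect depends on what is known about treatment assignment.

| Assignment mechanism | Exponent of $d$ |
|---|---|
| Randomized trial | at most $1$ |
| Known propensity score | at most $1$ |
| Unknown propensity score, in the range of the Corollary | $\Theta((\varepsilon^2k)^{1/3})$ |

Recording the assignment probabilities can thus save an arbitrarily large power of $d$, even in a nearly randomized study.

The results have three limitations. The lower bound concerns statistical query estimators, and its smooth instances use features with a gap in their support, such as binary features. The constant in Theorem 2 is large, and we do not claim the minimax rate in $n$. Finally, the bounds need not match when $\varepsilon\to1$ or when $\varepsilon^2k<C\log^3(2/\varepsilon)$.

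## 6. Supplementary Material

### 6.1. Proof of Lemma 1

We use two standard inequalities.

- *Bonami's inequality* (O'Donnell, 2014, Chapter 9). On the uniform cube, $\|Q\|_4\le3^{j/2}\|Q\|_2$ if $Q$ has degree at most $j$. By duality, $\|P_{\le j}h\|_2\le3^{j/2}\|h\|_{4/3}$ for every $h$.
- *The Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). If $F$ is a function of independent variables, and $F_j$ does not depend on the $j$th variable, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$.

Write $r=r_-$ and $\ell=\lfloor26c(\varepsilon^2k)^{1/3}\rfloor$. Then $r=\lfloor\ell/26\rfloor$, so $9^r\le2^{\ell/8}$. Let $c_0$ be a sufficiently small absolute constant. By choosing $c$ small and then $C\ge1$ large, we ensure that
$$\ell^{3/2}/\sqrt k\le c_0\varepsilon,\qquad 2^{-\ell/8}\le c_0\varepsilon. \tag{4}$$

**Step 1: a random monotone function.** Put $\pi_*=\frac12-\frac{3\varepsilon}{32}$ and $L=\lceil2^\ell\log(1/\pi_*)\rceil\le2^\ell$. Draw independent uniform $\ell$-subsets $U_1,\dots,U_L$ of $[k]$, and let
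$$g(z)=\max_{j\le L}\prod_{i\in U_j}z_i.$$
Let $\pi_b(z)$ be the probability, over this draw, that $g(z)=b$. Then $\pi_0(z)=(1-\theta(z))^L$, where
$$\theta(z)=\frac{\binom{|z|}{\ell}}{\binom k\ell}=2^{-\ell}\prod_{i=0}^{\ell-1}\Big(1+\frac{2|z|-k-i}{k-i}\Big).$$

Let $\mathcal G=\{z:\big||z|-k/2\big|\le\sqrt{\ell k}\}$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2e^{-2\ell}$. On $\mathcal G$, every factor in the product is within $6\sqrt{\ell/k}$ of $1$. By (4), $\theta=2^{-\ell}(1+O(c_0\varepsilon))$ and $\pi_0=\pi_*+O(c_0\varepsilon)$. Hence
$$\tfrac12+\tfrac\varepsilon{16}\le\pi_1\le\tfrac12+\tfrac\varepsilon8\quad\text{on }\mathcal G.$$
Define $\omega_b=1/(2\pi_b)$ on $\mathcal G$ and $\omega_b=1$ elsewhere. These functions are deterministic, and $|\omega_b-1|\le\varepsilon/3$.

**Step 2: approximate orthogonality.** Let
$$e_b=P_{\le2r}\big(\omega_b\mathbf 1\{g=b\}-\tfrac12\big).$$
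The function being projected has mean zero over the draw at each point of $\mathcal G$, and is bounded by $1/2$ elsewhere. The mean of $e_b$ therefore has squared norm at most $e^{-2\ell}/2$.

Deleting $U_j$ changes $g$ only on a subcube of measure $2^{-\ell}$. By Bonami's inequality, the resulting change in $e_b$ has squared norm at most $9^r(4/3)^2\,2^{-3\ell/2}$. Applying Efron–Stein to every Fourier coefficient gives
$$\mathbb E_{\rm draw}\big(\|e_0\|_2^2+\|e_1\|_2^2\big)\le5\cdot9^r2^{-\ell/2}=:\zeta^2.$$
Fix a draw for which $\|e_0\|_2,\|e_1\|_2\le\zeta$. By (4), $3^r\zeta\le3c_0\varepsilon$.

**Step 3: an exact, uniformly small correction.** Let $Q$ have degree at most $r$ and $\|Q\|_2=1$. Since $\|Q^2\|_2\le3^r$,
$$\mathbb E[\omega_b\mathbf 1\{g=b\}Q^2]=\tfrac12+\langle e_b,Q^2\rangle\ge\tfrac12-3^r\zeta\ge\tfrac13.$$
As $\omega_b\le4/3$, Hölder's inequality yields
$$\tfrac14\le\mathbb E[\mathbf 1\{g=b\}Q^2]\le\big(\mathbb E[\mathbf 1\{g=b\}|Q|]\big)^{2/3}\,9^{r/3}. \tag{5}$$
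Thus $\mathbb E[\mathbf 1\{g=b\}|Q|]\ge3^{-r}/8$. By homogeneity, every $Q$ of degree at most $r$ satisfies
$$|\langle e_b,Q\rangle|\le24c_0\varepsilon\;\mathbb E[\mathbf 1\{g=b\}|Q|].$$

Apply the Hahn–Banach theorem in $L^1(\{g=b\})$. It gives a function $h_b$ with $|h_b|\le24c_0\varepsilon$ and $\mathbb E[h_b\mathbf 1\{g=b\}Q]=\langle e_b,Q\rangle$ for all such $Q$. Set $\omega=\omega_b-h_b$ on $\{g=b\}$. Then $|\omega-1|\le\varepsilon$, and (2) holds.

**Step 4: the mean.** Taking $Q=1$ and $b=0$ in (5) gives $\mathbb Eg\le3/4$. Also,
$$\tfrac12-\zeta\le\mathbb E[\omega_1g]\le\frac{\mathbb Eg}{1+\varepsilon/8}+2e^{-2\ell}.$$
Hence $\mathbb Eg\ge(1+\varepsilon/8)(\frac12-5c_0\varepsilon)\ge\frac12+\frac\varepsilon{32}$. □

### 6.2. Proof of Theorem 1

**The instances.** Write $r=r_-$ and $Z_j=\mathbf 1\{X_j>1/2\}$. Draw a uniform injection $s:[k]\to[d]$, with range $S$. On the support of $X$, set
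$$f_0=0,\qquad f_1=g(Z_s),\qquad p=\omega(Z_s)/2.$$
To extend these functions to $[0,1]^d$, take a smooth nondecreasing $\chi$ equal to $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Evaluate the multilinear extensions of $g$ and $\omega/2$ at $(\chi(x_{s(i)}))_{i\le k}$. This preserves monotonicity and the bounds on both functions, and gives the stated smoothness.

Give a subject the label $\kappa=*$ if $W=0$, and $\kappa=g(Z_s)$ otherwise. By (2),
$$\mathbb P(\kappa\mid Z)=\nu_\kappa+u_\kappa(Z_s),\qquad(\nu_*,\nu_0,\nu_1)=(\tfrac12,\tfrac14,\tfrac14),$$
where $u_\kappa$ has no Fourier coefficients of degree at most $r$. Moreover, $\sum_\kappa\|u_\kappa\|_2^2\le\mathbb E\sum_\kappa\mathbb P(\kappa\mid Z)^2\le1$.

The law of $(X,W,Y)$ given $(Z,\kappa)$ does not depend on $s$. Define a reference law $\mathbb P_\circ$ by keeping this conditional law and drawing $\kappa$ from $\nu$, independently of $Z$.

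**Queries.** For a query $h$, put $h_\kappa(Z)=\mathbb E[h\mid Z,\kappa]$. By Parseval and Cauchy–Schwarz,
$$(\mathbb E_sh-\mathbb E_\circ h)^2\le\sum_\kappa\ \sum_{U\subseteq S,\ |U|>r}\hat h_\kappa(U)^2.$$
A fixed set $U$ lies in $S$ with probability at most $(k/d)^{|U|}$. The right side thus has mean at most $3(k/d)^{r+1}$.

Run the estimator with the answers $\mathbb E_\circ h$. This *reference run* is independent of $s$. By Markov's inequality and a union bound, all its answers are valid with probability at least
$$1-3q\tau^{-2}(k/d)^{r+1}\ge\tfrac34.$$
Now answer each query with $\mathbb E_\circ h$ when that is valid, and with $\mathbb E_sh$ otherwise. The actual run agrees with the reference run with probability at least $3/4$.

**Part (a).** Let $\hat T_\circ$ be the reference output clipped to $[0,1]$, which cannot increase its error. Let $F=\mathbb E[\hat T_\circ(X)\mid Z_S]$. By Parseval, the mean of $\operatorname{Var}F$ over $s$ is at most $k/(4d)\le1/400$. So $\operatorname{Var}F\le1/100$ with probability at least $3/4$. On that event, since $\operatorname{Var}g\ge3/16$,
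$$\|\hat T_\circ-T\|_2^2\ge\|F-T\|_2^2\ge\Big(\frac{\sqrt3}4-\frac1{10}\Big)^2>\frac1{10}.$$
The actual loss therefore exceeds $1/10$ with probability at least $1/2$. Averaging over $s$ gives an instance with $\psi(\hat T)\ge1/20$.

**Part (b).** The function $1-g(\mathbf 1-z)$ is also nondecreasing, and it satisfies (2) with weight $\omega(\mathbf 1-z)$. It has the same reference law as $g$, and their means differ by at least $\varepsilon/16$. Choose between them with a fair coin. The reference output has error at least $\varepsilon/32$ with probability at least $1/2$. The actual output does so with probability at least $1/4$, and averaging again gives a fixed instance. □

### 6.3. Proof of Lemma 2

By reflecting coordinates, assume that $g$ is nondecreasing. Put
$$G=g-t,\qquad v=t(1-t),\qquad\Delta=\|P_{\le r_+}(\omega G)\|_2.$$

**Step 1: an identity from monotonicity.** Let $\mathbb E_i$ integrate out coordinate $i$, and define
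$$N=\sum_i(I-\mathbb E_i),\qquad(Aa)(x)=\sum_i\int_0^1\operatorname{sgn}(x_i-y)\,a(x_{-i},y)\,dy.$$
The operator $N$ multiplies the component of degree exactly $j$ by $j$. We claim that every bounded $a$ satisfies
$$\langle Ga,N(Ga)\rangle-\langle G^2a,Na\rangle=\langle Ga,Aa\rangle. \tag{6}$$
Let a prime denote evaluation after resampling coordinate $i$. The $i$th term on the left is
$$\mathbb E[aa'(G^2-GG')]=\tfrac12\mathbb E[aa'(G-G')^2].$$
Since $g$ is nondecreasing and Boolean, $(G-G')^2=\operatorname{sgn}(X_i-X_i')(G-G')$. By symmetry, the term equals $\mathbb E[Gaa'\operatorname{sgn}(X_i-X_i')]$, which proves (6).

The case $a=1$ is the classical relation between influences and first-order coefficients used by Bshouty & Tamon (1996). When $\varepsilon=0$, it gives $v\le\langle G,NG\rangle=\langle G,A1\rangle\le\Delta\sqrt{k/3}$, as required.

From now on, let $\varepsilon>0$, and put
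$$m=\lceil(\varepsilon^2k)^{1/3}\rceil\le k,\qquad\rho=\lfloor2\Gamma^2m\rfloor.$$
Then $2m\le\rho+m\le r_+$. All test functions below are bounded in terms of $k$, and $P_{\le\rho}$ is bounded on $L^\infty$ in terms of $k$. So $\mathbb E[\omega GQ]=O(\Delta)$ for each product $Q$ of degree at most $r_+$ that we use. Implied constants depend only on $k$ and $\varepsilon$.

**Step 2: three estimates.** Let $a$ and $b$ have degree at most $m$ and unit $L^2$ norm. Since $g$ is Boolean,
$$G^2=v+(1-2t)G,\qquad|G|=2v+(1-2t)G.$$
Therefore
$$\mathbb E[\omega G^2a^2]=v\,\mathbb E[\omega a^2]+O(\Delta),\qquad\mathbb E[\omega|G|a^2]=2v\,\mathbb E[\omega a^2]+O(\Delta).$$
The first relation gives
$$\mathbb E[G^2a^2]\le\Gamma v+O(\Delta). \tag{7}$$
Next, write $G=\omega G+(1-\omega)G$, and use $|1-\omega|\le\varepsilon\omega/(1-\varepsilon)$ and $|ab|\le(a^2+b^2)/2$. The second relation gives
$$|\mathbb E[Gab]|\le2\varepsilon\Gamma v+O(\Delta). \tag{8}$$
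Finally, let $h=P_{\le\rho}(Ga)$. Since $ah$ has degree at most $r_+$,
$$(1+\varepsilon)\|Ga-h\|_2^2\ge\mathbb E[\omega G^2a^2]-2\,\mathbb E[\omega Gah]\ge(1-\varepsilon)v-O(\Delta).$$
Every component of $Ga-h$ has degree at least $\rho+1>2\Gamma^2m$. Hence
$$\langle Ga,N(Ga)\rangle\ge2\Gamma mv-O(\Delta). \tag{9}$$

**Step 3: the test functions.** Let $\varphi(x)=\sqrt3(2x-1)$ and $\varphi_2(x)=\sqrt5(6x^2-6x+1)$, so that $1,\varphi,\varphi_2$ are orthonormal. For $0\le j\le m$, define
$$a_j(x)=\binom kj^{-1/2}\sum_{|U|=j}\ \prod_{i\in U}\varphi(x_i).$$
Then $\|a_j\|_2=1$ and $Na_j=ja_j$. By (6), (7) and (9),
$$\sum_{j=0}^{m-1}\langle Ga_j,Aa_j\rangle\ge\Gamma v\sum_{j=0}^{m-1}(2m-j)-O(\Delta)\ge\tfrac32\Gamma vm^2-O(\Delta). \tag{10}$$

**Step 4: telescoping.** On one coordinate, direct integration gives
$$A1=\varphi/\sqrt3,\qquad A\varphi=-1/\sqrt3+\varphi_2/\sqrt{15}.$$
Summing over coordinates yields
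$$Aa_j=\beta_{j+1}a_{j+1}-\beta_ja_{j-1}+R_j,\qquad\beta_j=\sqrt{j(k-j+1)/3}.$$
Here $R_j$ collects the terms containing $\varphi_2$. It has degree $j$, and orthogonality gives $\|R_j\|_2^2=j/15$.

The first two terms telescope, as in the Christoffel–Darboux formula:
$$\sum_{j=0}^{m-1}\langle Ga_j,Aa_j\rangle=\beta_m\,\mathbb E[Ga_{m-1}a_m]+\sum_{j=1}^{m-1}\mathbb E[Ga_jR_j].$$
Apply (8), together with $\varepsilon\sqrt{mk}\le m^2$ and $\sum_{j<m}\sqrt j\le m^2/2$. The sum is at most
$$\Big(\frac2{\sqrt3}+\frac1{\sqrt{15}}\Big)\Gamma vm^2+O(\Delta)\le1.42\,\Gamma vm^2+O(\Delta).$$
Comparing with (10) gives $v=O(\Delta)$. □

### 6.4. Proof of Theorem 2

We may assume that the features are uniform. Indeed, the randomized quantile transform represents each feature as a nondecreasing function of a uniform variable, and preserves $\mathcal M(k,\varepsilon)$. Queries can be averaged over the auxiliary randomness. Averaging the output in the same way does not increase its error.

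**Step 1: approximation.** Fix an arm $w$, and write $f=f_w$, $S=S_w$ and $\omega=2\,\mathbb P(W=w\mid X)$. For an $L^2[0,1]$-valued function $F$ of $X$, define
$$\|F\|_\omega^2=\mathbb E\big[\omega\|F\|^2\big],\qquad\Pi_JF=\frac{\mathbb E[\omega F\mid B_J]}{\mathbb E[\omega\mid B_J]}.$$
The map $\Pi_J$ is an orthogonal projection for this norm.

Let $\Phi(y)=\mathbf 1_{[0,y)}\in L^2[0,1]$. Then $\|\Phi(y)-\Phi(y')\|^2=|y-y'|$ and $\langle\Phi(y),1\rangle=y$. Let $\Phi_M(y)$ be its projection onto $\phi_1,\dots,\phi_M$. Since $\langle\Phi(y),\phi_l\rangle=\sqrt2\sin(\lambda_ly)/\lambda_l$, we have $\|\Phi(y)-\Phi_M(y)\|^2\le1/M$. The Gaussian characteristic function gives
$$\mathbb E[H(Y)\mid X,W=w]=\Phi_M(f(X)).$$
Thus $\mathcal S(J)=\|\Pi_J\Phi_M(f)\|_\omega^2$.

Let $\bar f$ be $f$ evaluated at the bin midpoints. By monotonicity, rounding one coordinate changes the function by at most $1/M$ in $L^1$, so $\mathbb E|f-\bar f|\le k/M$. It follows that $\Phi(\bar f)$ is within
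$$\eta=\sqrt{2k/M}+\sqrt{2/M}$$
of both $\Phi(f)$ and $\Phi_M(f)$ in $\|\cdot\|_\omega$. Define
$$\bar{\mathcal S}(J)=\|\Pi_J\Phi(\bar f)\|_\omega^2\in[0,2],\qquad V(J)=\|\Phi(\bar f)-\Pi_J\Phi(\bar f)\|_\omega^2.$$
Then $|\mathcal S(J)-\bar{\mathcal S}(J)|\le3\eta$ for every $J$.

**Step 2: some block makes progress.** We claim that, with $c_1=2^{-k-3}c_{k,\varepsilon}^2$, every $J$ satisfies
$$\max_{|U|\le r_+}\big(\bar{\mathcal S}(J\cup U)-\bar{\mathcal S}(J)\big)\ge c_1V(J)^2. \tag{11}$$
Neither side changes if $\omega$ is replaced by its conditional mean given all bin labels, so we make this replacement.

Fix $u\in[0,1]$ and condition on $B_J=b$. The features in $S\setminus J$ remain independent and uniform, and $g=\mathbf 1\{u<\bar f\}$ is monotone in them. Apply Lemma 2 with the weight $\mathbb E[\omega\mid B_J=b,X_{S\setminus J}]$, adding dummy coordinates if necessary. Its weighted mean $t=t(u,b)$ is the value of $\Pi_J\Phi(\bar f)$ at $(u,b)$.

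Both $g$ and the weight depend only on bin labels. Also, $\|P_{\le r}h\|_2^2\le\sum_{|U|\le r}\|\mathbb E[h\mid X_U]\|_2^2$ for every $h$. Therefore
$$c_{k,\varepsilon}^2\,t^2(1-t)^2\le\sum_{\substack{U\subseteq S\setminus J\\|U|\le r_+}}\mathbb E\Big[\mathbb E[\omega(g-t)\mid B_{J\cup U}]^2\ \Big|\ B_J=b\Big]. \tag{12}$$
On the other hand,
$$\bar{\mathcal S}(J\cup U)-\bar{\mathcal S}(J)=\int_0^1\mathbb E\,\frac{\mathbb E[\omega(g-t)\mid B_{J\cup U}]^2}{\mathbb E[\omega\mid B_{J\cup U}]}\,du,\qquad V(J)=\int_0^1\mathbb E[\omega\,t(1-t)]\,du.$$
Average (12) over $u$ and $b$. Since $\omega\le2$ and there are at most $2^k$ sets $U$, Jensen's inequality proves (11).

**Step 3: termination and accuracy.** Choose $\theta>0$ with $64\theta^2/(1-\varepsilon)=\delta/2$. Put $\gamma=c_1\theta^4$, and take $M$ large enough that $\eta\le\min\{\theta,\gamma/48\}$.

Let $j_*=r_+(8/\gamma+1)$. For $|J|\le j_*$, the score (3) involves a bounded number of bounded expectations. Its denominators are at least $(1-\varepsilon)M^{-j_*}/2$. Hence a tolerance independent of $d$ ensures that every estimated score is within $\gamma/8$ of $\bar{\mathcal S}$.

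Each accepted block then raises $\bar{\mathcal S}$ by more than $\gamma/4$. Fewer than $8/\gamma$ blocks are accepted, so every set examined has size at most $j_*$. The total number of queries is $O(d^{r_+})$.

At termination, every gain in $\bar{\mathcal S}$ is at most $3\gamma/4$, and (11) gives $V(J)<\theta^2$. With exact cell means, the output before clipping would be $\langle\Pi_J\Phi_M(f),1\rangle$, and
$$\big\|f-\langle\Pi_J\Phi_M(f),1\rangle\big\|_\omega\le\eta+\sqrt{V(J)}+\eta\le3\theta.$$
After reducing the tolerance if necessary, the actual output satisfies $\|\hat f_w-f_w\|_\omega\le4\theta$. Combining the two arms gives
$$\|\hat T-T\|_2^2\le64\theta^2/(1-\varepsilon)=\delta/2.$$

**Step 4: samples and known propensity.** All possible queries belong to a fixed family of $O(d^{j_*})$ bounded functions. By Hoeffding's inequality and a union bound, $K\log(2d)$ samples make all their empirical averages valid with probability at least $1-\delta/8$. We stop the algorithm after $8/\gamma$ accepted blocks in any case, and output $0$ on empty cells. The loss never exceeds $4$, so $\psi(\hat T)\le\delta$. Each empirical average takes $O(n)$ operations.

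If $p$ is known, multiply every query by the bounded factor $1/\omega(X)$. The weight in the analysis becomes identically $1$. Lemma 2 then applies with $\varepsilon=0$, and blocks of size one suffice. □
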